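\documentclass[]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\dsc}{\tilde S}
\newcommand{\err}{\textup{err}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\enemy}{ne}

\begin{document}

\title{Weighted Distance Nearest Neighbor Generalization by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gottlieb, Sharabi and Weiss showed that attaching weights to the points of a condensed nearest neighbor classifier costs almost nothing in generalization. Their proof builds a sample compression scheme for the weights and feeds it into a VC-type inequality. In this paper, we give a short proof from first principles that uses neither. It rests on the fact that a weighted Voronoi partition of a finite set is determined by the sizes of its cells.

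We obtain both of their bounds with the stated constants, and the sharper one without its hypothesis of permutation invariance. We then deduce their Bayes consistency theorem, and show that their greedy heuristic is Bayes consistent with no tail condition.
\end{abstract}

\section{Introduction}

The nearest neighbor (NN) classifier labels a query by consulting the closest sample point. To avoid storing every sample point, \citet{Hart} proposed keeping only a \emph{condensed set}, a subset that still labels the whole sample correctly. A small condensed set also certifies a small error, because a sample has few small subsets and each of them defines a single classifier.

\citet{GSW} extended this model by giving each retained point a weight, by which all distances to that point are divided. The resulting weighted distance nearest neighbor (WNN) rule can condense far better, but a subset now defines a continuum of classifiers. Their main theorem (Theorem 4 there\footnote{Theorem numbers and comments on proofs refer to the arXiv version of \citet{GSW}.}) shows that this does little harm: With probability $1-\delta$ over a sample of size $n$, every consistent WNN classifier $h$ retaining $m$ sample points satisfies
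\begin{align}
\label{eq:first}
\err(h)\le \frac{2}{n-m}\left(m\log 2n+\log\frac n\delta\right).
\end{align}
If moreover the weights can be encoded by sample points with a permutation invariant reconstruction function, then
\begin{align}
\label{eq:second}
\err(h)\le \frac{2}{n-m}\left(m\log \frac{2en}{m}+\log\frac n\delta\right).
\end{align}

\paragraph{Our Contribution}
We give a simple proof of one inequality that implies both \eqref{eq:first} and \eqref{eq:second} for arbitrary weights (Theorem \ref{thm:main}). It has two steps. We first count the labelings produced by WNN classifiers, by recording only \emph{how many} points are assigned to each retained point (Lemma \ref{lem:count}). We then draw a few extra points, and compute in two ways the chance that some classifier errs on all of them and nowhere in the sample. The complete proof is in Section \ref{sec:learning}, and quotes no result from learning theory.

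The two other theorems of \citet{GSW} also have short proofs, which we include. One is the separation between NN and WNN condensing (Section \ref{sec:condensing}). The other is Bayes consistency (Section \ref{sec:heuristic}), which we obtain for the optimal rule and the greedy heuristic together, removing the tail condition previously imposed for the latter.

\subsection{Related Work}

The only earlier proof of the generalization theorem that we know of is the original one. There the weights are raised in stages until ties occur, the ties are recorded in two ordered lists of sample points, and a reconstruction procedure recovers from these lists weights that label the sample in the same way. This bounds the growth function of a fixed condensed set. The proof then conditions on that set, quotes the VC inequality and takes a union bound, with separate counts for \eqref{eq:first} and \eqref{eq:second}. As printed, its last step omits the number of choices of the condensed set, and restoring this factor roughly doubles the leading term. Our proof confirms that the stated constants are nevertheless correct. Recently, \citet{SSL} applied \eqref{eq:second} to a randomized condensing heuristic, citing the bound without a new proof.

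Both of our steps have precedents. That cell sizes determine a weighted Voronoi partition is familiar in optimal transport \citep{AHA,GKPR}. After taking logarithms, the finite form we use is essentially the result of \citet[Theorem 2.9 and Corollary 2.10]{DJS} that the maximal cells of a tropical hyperplane arrangement are determined by their coarse types. The use of extra sample points is due to \citet{VC}, and \citet{KPW} improved constants by giving the two samples different sizes. An argument closely related to our second step proves the net theorem for partial concept classes in \citet[Lemma 4.1]{AHMW}, who follow \citet{BCT}. What we add is the observation that these ideas together give the WNN bounds directly, and we prove all that we use.

\subsection{Preliminaries}

\paragraph{Metric Space.} Throughout, $(\X,d)$ is a metric space, and $B(x,r)=\{y\in\X: d(x,y)<r\}$.

\paragraph{Notation.} We write $[N]=\{1,\dots,N\}$, and logarithms are natural. Points are labeled by a function $l:\X\to\{-1,1\}$. A random sample $S$ consists of independent draws $x_1,\dots,x_n$ from a distribution $\mu$. A classifier $h$ is \emph{consistent} if it agrees with $l$ on $S$, and $\err(h)=\mu\{x:h(x)\ne l(x)\}$. We make the customary assumption that the functions and events considered are measurable.

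\section{Nearest neighbor rules}\label{sec:rules}

A WNN classifier is specified by a finite nonempty condensed set $\dsc\subset\X$ and weights $w:\dsc\to(0,\infty)$. It assigns a query $x$ to the point $c\in\dsc$ of least weighted distance $d(x,c)/w(c)$, and returns $l(c)$. (\citet{GSW} also divide by a weight for $x$, which has no effect on the minimizer.) Equal weights give the NN rule.

Ties are resolved by a priority order on $\dsc$, as in Lemma 3 of \citet{GSW}. This order is part of the classifier, and like the weights it may be chosen after seeing the sample.

\section{Properties of weighted distance nearest neighbor}\label{sec:properties}

In this section we first show how much the weights can gain in condensing, and then how little they cost in generalization. The two parts are independent.

\subsection{Condensing bounds}\label{sec:condensing}

The following gives Theorem 1 of \citet{GSW}. Their example is longer to verify, but has the additional merit of being planar.

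\begin{theorem}\label{thm:condensing}
For every $n\ge2$, some labeled set of $n$ points in Euclidean space has a consistent condensed set of size $2$ under the WNN rule, and none of size less than $n$ under the NN rule.
\end{theorem}

\begin{proof}
In $\mathbb R^{n-1}$, color the origin red and the standard basis vectors $e_1,\dots,e_{n-1}$ blue. The NN rule must keep the origin, which is the only red point. It must then keep each $e_i$, which is at distance $1$ from the origin and $\sqrt2$ from the other blue points. The WNN rule may keep just the origin with weight $1$ and $e_1$ with weight $2$, since $\sqrt2/2<1$.
\end{proof}

\subsection{Learning bounds}\label{sec:learning}

We begin by counting labelings. For this there is no need to recover the weights, or even to describe them.

\begin{lemma}\label{lem:count}
Let $z_1,\dots,z_N\in\X$, with repetitions allowed, and let $m\in[N]$. The WNN classifiers with $\dsc\subset\{z_1,\dots,z_N\}$ and $|\dsc|=m$ label the sequence $z_1,\dots,z_N$ in at most $\binom Nm\binom{N-1}{m-1}$ ways.
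\end{lemma}

\begin{proof}
Fix one of the at most $\binom Nm$ choices of $\dsc$. The labeling is determined by the map $f:[N]\to\dsc$, where $f(i)$ is the point to which $z_i$ is assigned. Each point of $\dsc$ is assigned to itself, so the cell sizes $|f^{-1}(c)|$, $c\in\dsc$, are $m$ positive integers with sum $N$. There are $\binom{N-1}{m-1}$ such lists, and so it suffices to show that the cell sizes determine $f$.

Let two distinct maps $f,f'$ arise from weights $w,w'$. We may assume that each $z_i$ has a unique nearest neighbor under each of them, since slightly perturbing the weights in favor of higher priority resolves the ties without changing the map. Put $\rho(c)=w'(c)/w(c)$. Whenever $a=f(i)$ differs from $b=f'(i)$, we have $z_i\notin\dsc$ and
\begin{align*}
\frac{w(b)}{w(a)}<\frac{d(z_i,b)}{d(z_i,a)}<\frac{w'(b)}{w'(a)},
\end{align*}
and hence $\rho(a)<\rho(b)$. Summing over $i$ gives
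\begin{align*}
\sum_{c\in\dsc}\rho(c)\,|f^{-1}(c)|=\sum_{i=1}^N\rho(f(i))<\sum_{i=1}^N\rho(f'(i))=\sum_{c\in\dsc}\rho(c)\,|f'^{-1}(c)|,
\end{align*}
so the two lists of cell sizes differ.
\end{proof}

We can now prove the main theorem. Since $\binom{2n}{m}$ is at most $(2n)^m$ and also at most $(2en/m)^m$, it contains both \eqref{eq:first} and \eqref{eq:second}.

\begin{theorem}\label{thm:main}
Let $\mu$ and $l$ be arbitrary, and let $n\ge1$ and $0<\delta<1$. With probability at least $1-\delta$ over the sample $S$ of size $n$, every consistent WNN classifier $h$ with condensed set $\dsc\subset S$, whatever its weights, satisfies
\begin{align}
\label{eq:main}
\err(h)\le\frac2n\left(\log\binom{2n}{|\dsc|}+\log\frac n\delta\right).
\end{align}
\end{theorem}

\begin{proof}
Fix $m\in[n]$, and let $\eps$ be the right hand side of \eqref{eq:main} for $|\dsc|=m$. Let $p_m$ be the probability that some consistent WNN classifier retaining $m$ sample points has error greater than $\eps$. If $\eps\ge1$ then $p_m=0$; this covers $m=n$, as $\binom{2n}{n}\ge2^n$. So assume that $t:=\eps n<n$.

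Draw $k=\lfloor t\rfloor$ further independent points $x_{n+1},\dots,x_{n+k}$ from $\mu$. For each $I\subset[n+k]$ of size $k$, let $E_I$ be the event that some WNN classifier retaining $m$ of the $n+k$ points errs on $x_i$ exactly when $i\in I$. By symmetry these $\binom{n+k}{k}\ge n^k/k!$ events are equally likely. By Lemma \ref{lem:count} with $N=n+k\le 2n$, at most
\begin{align*}
M=\binom{2n}{m}\binom{2n-1}{m-1}=\frac{m}{2n}\binom{2n}{m}^2
\end{align*}
of them occur simultaneously. Hence each has probability at most $Mk!/n^k$. On the other hand, given $S$, a consistent classifier with error greater than $\eps$ errs on all $k$ new points with probability at least $\eps^k$. Thus
\begin{align}
\label{eq:key}
p_m\,\eps^k\le\PROB\big(E_{\{n+1,\dots,n+k\}}\big)\le \frac{Mk!}{n^k},
\qquad\text{that is,}\qquad
p_m\,\frac{t^k}{k!}\le M.
\end{align}

Now $t^k/k!$ is the largest term of the series $e^t=\sum_{j\ge0} t^j/j!$. The terms with $j\ge2n$ add up to at most $\sum_{j\ge0}\frac{j}{2n}\frac{t^j}{j!}=\frac{t}{2n}e^t\le e^t/2$, so the largest of the first $2n$ terms is at least $e^t/(4n)$. As $e^t=\binom{2n}{m}^2n^2/\delta^2$, inequality \eqref{eq:key} gives
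\begin{align*}
p_m\le 4nMe^{-t}=\frac{2m\,\delta^2}{n^2}.
\end{align*}
Summing over $m\le n-1$, the probability that \eqref{eq:main} fails is at most $\delta^2<\delta$.
\end{proof}

\section{Greedy heuristic for WNN, and its properties}\label{sec:heuristic}

As an application of Theorem \ref{thm:main}, we derive Bayes consistency for the two learning rules of \citet{GSW}. We first recall these rules.

\subsection{Heuristic}

For $c\in S$, let $d_{\enemy}(c)$ be the least distance from $c$ to a sample point of the other label. Both rules use the weights $w(c)=d_{\enemy}(c)$. (If only one label occurs in $S$, they keep a single point, with any weight.) The \emph{optimal rule} selects a smallest set $\dsc^*\subset S$ that is consistent under these weights. The \emph{greedy heuristic} builds a set $T$ by repeatedly adding a point $c\in S$ whose ball $B(c,d_{\enemy}(c))$ contains the most uncovered sample points, until $S$ is covered.

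Every sample point is then at weighted distance less than $1$ from some point of $T$, and at least $1$ from every point of $T$ of the other label. So $T$ is consistent, and $|\dsc^*|\le|T|$.

\subsection{Bayes Consistency}

Theorem 5 of \citet{GSW} assumes that $\mu$ is atomless and that $l$ is countably piecewise continuous. These assumptions enter their proof through the following consequence, which is all that we assume:
\begin{align}
\label{eq:local}
\text{$\mu$-almost every point is the center of a ball on which $l$ is $\mu$-almost everywhere constant.}
\end{align}
As in their proof, we show that the condensed set has sublinear size and then apply the generalization bound.

\begin{theorem}\label{thm:bayes}
Let $(\X,d)$ be separable, and suppose that \eqref{eq:local} holds. Then the errors of the optimal rule and of the greedy heuristic both tend to $0$ almost surely as $n\to\infty$.
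\end{theorem}

\begin{proof}
Fix $\alpha>0$. Call a ball $B(z,r)$ \emph{good} if $l$ is almost everywhere constant on $B(z,3r)$. Good balls cover almost all of $\X$, and by separability countably many of them already do. So there are good balls $B_j=B(z_j,r_j)$, $j\in[K]$, whose union has measure greater than $1-\alpha$. Almost surely, the sample points within each $B(z_j,3r_j)$ share a label, and by the strong law of large numbers, for all large $n$ at most $\alpha n$ sample points lie outside $\bigcup_j B_j$.

Any sample point $c\in B_j$ then has $d_{\enemy}(c)\ge2r_j$, so that $B(c,d_{\enemy}(c))\supset B_j$. As long as at least $2\alpha n$ sample points are uncovered, some $B_j$ contains at least $\alpha n/K$ of them, and so the greedy step covers at least that many. There are at most $K/\alpha$ such steps, and each later step covers at least one point. Hence for all large $n$,
\begin{align*}
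|\dsc^*|\le|T|\le K/\alpha+2\alpha n.
\end{align*}
Letting $\alpha\to0$ along a sequence, we see that for either rule the size $m$ of the condensed set satisfies $m/n\to0$ almost surely. By Theorem \ref{thm:main} with $\delta=1/n^2$ and the Borel--Cantelli lemma, almost surely the error is eventually at most
\begin{align*}
\frac{2m}{n}\log\frac{2en}{m}+\frac{6\log n}{n},
\end{align*}
which tends to $0$.
\end{proof}

\section{Conclusions}

On a finite set, the effect of $m$ real weights is captured by $m$ cell sizes, and these have no more possible values than the condensed set itself. This explains why weighting costs so little in generalization. It also shows that the sharper bound \eqref{eq:second} is available to every consistent WNN condensing heuristic, however it chooses its weights.

\end{document}
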